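# A Short Proof of the Finite-Time Bound for Asymmetric Recurrent Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An informed critic predicts returns from an observable history and a privileged signal. Anonymous (2026) bounds the error of such a critic, trained by recurrent temporal-difference learning (Rec-TD), at finite time and finite width. We give a short, self-contained proof of this bound. It uses one Taylor inequality, one variance estimate, and a telescoping sum. It needs neither a linearized network nor a Bellman equation for the informed value function. The second omission also repairs the original argument, because that equation can fail under the hypotheses of the theorem. The original statement can be read with several conventions for the initial readout and the tangent features. We obtain it unchanged for sign readouts, and for Gaussian or uniform readouts when the features are gradients of the critic. Under the remaining convention we show that it is false, and we prove it after rescaling the norm bounds by an explicit constant.

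## 1 Introduction

An agent that cannot observe the state of its environment must act on its history. During training, however, its critic can often be given more information. This idea underlies asymmetric actor-critic methods, whose critics receive the state (Pinto et al., 2017; Baisero & Amato, 2022) or a state-dependent signal (Ebi et al., 2026).

Finite-time guarantees for temporal-difference learning are available for linear critics (Bhandari et al., 2018) and feedforward networks (Cai et al., 2019; Cayci et al., 2021; Tian et al., 2023). Under partial observability, Lambrechts et al. (2025) treat asymmetric linear critics, and Huang et al. (2026) treat neural critics with finite memory. Cayci & Eryilmaz (2025) analyze Rec-TD, building on their smoothness theory for diagonal recurrent networks (Cayci & Eryilmaz, 2024). Ebi et al. (2025) and Anonymous (2026) adapt this analysis to informed critics. Our subject is Theorem 5.1 of the latter work, which we call the *source paper*.

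The known proof tracks four Lipschitz and smoothness constants for the encoder and treats the readout separately. It then passes to a linearized network, controls three residuals, and applies an informed Bellman equation. Its supporting results (Lemmas E.2 and E.3 and Proposition E.3) are stated without proof, as extensions of results of Cayci & Eryilmaz (2025).

We make three simplifications.

1. We regard a recurrent neuron and its readout weight as one unit. Two scalar recursions then give all the regularity we need.
2. We expand the critic at the current iterate and compare it with an actual network. This removes the linearized network and the separate estimate for the drift of the gradient.
3. We observe that the privileged term has order $m^{-1/2}$ at width $m$, in both the critic and the target. The tower property for observable histories can therefore replace the informed Bellman equation.

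Several ingredients are due to others. The squared-distance potential is standard (Bhandari et al., 2018), and its use along discounted trajectories follows Cayci & Eryilmaz (2025). Comparison parameters built from a transportation mapping appear in Ji & Telgarsky (2020) and Cayci et al. (2021). Mirrored initialization comes from Chizat et al. (2019), and neuron-wise smoothness from Cayci & Eryilmaz (2024). Tian et al. (2023) already avoid the linearized model for feedforward critics. Our proofs invoke no result from these works or from the source paper.

## 2 Background

This section fixes the decision process and the target of policy evaluation. Norms are Euclidean for vectors and spectral for matrices.

### 2.1 Informed POMDPs

In an informed partially observable Markov decision process (Lambrechts et al., 2024), a hidden state $s_t$ generates a privileged signal $i_t\in\mathbb R^{d_i}$, which generates an observation $o_t$. A fixed policy draws the action $a_t$ given the history $h_t=(o_0,a_0,\dots,o_t)$. The reward is $r_t=R(s_t,a_t)$, and the discount factor is $\gamma\in[0,1)$. We put $x_t=(o_t,a_t)$. As in Lemmas E.2 and E.3 of the source paper, inputs are normalized so that $\|x_t\|\le1$ and $\|i_t\|\le 1$.

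**Assumption 1** (Bounded rewards). *The rewards satisfy $|r_t|\le r_{\max}$.*

**Assumption 2** (Independent trajectories). *Each iteration uses a fresh trajectory, independent of the initialization and of all earlier trajectories.*

### 2.2 History-based value functions

The return and the informed value function are
$$G_t=\sum_{j\ge0}\gamma^jr_{t+j},\qquad Q_t=\mathbb E[G_t\mid h_t,i_t,a_t].$$
Let $\zeta_t=r_t+\gamma Q_{t+1}-Q_t$. The conditioning variables of both $Q_t$ and $Q_{t+1}$ determine $(h_t,a_t)$. The tower property therefore gives
$$\mathbb E[\zeta_t\mid h_t,a_t]=\mathbb E[r_t+\gamma G_{t+1}-G_t\mid h_t,a_t]=0.\tag{1}$$
We use no other fact about the dynamics.

## 3 Recurrent Critic Architecture

We now write the critic of the source paper as a sum over units and describe its reference function class.

### 3.1 Informed critic

Let $\varrho$ be a $C^2$ activation with $|\varrho|\le\varrho_0$, $|\varrho'|\le\varrho_1$ and $|\varrho''|\le\varrho_2$. A unit with parameter $\xi=(w,u,b)$ computes
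$$f_{-1}=0,\qquad f_t=\varrho\big(wf_{t-1}+\langle u,x_t\rangle\big),\qquad \phi_t(\xi)=bf_t .$$
Let the width $m$ be even, and put $d=m+d_i$. The critic has parameter $\vartheta=(\xi^1,\dots,\xi^m,c)$, with $c\in\mathbb R^{d_i}$, and output
$$\Phi_t(\vartheta)=H_t(\vartheta)+\frac{\langle c,i_t\rangle}{\sqrt d},\qquad H_t(\vartheta)=\frac1{\sqrt d}\sum_{j=1}^m\phi_t(\xi^j).$$
The source paper writes $m_F$ for $m$, $d_z$ for $d$, and $\boldsymbol b$ for the full readout $(b^1,\dots,b^m,c)$.

At initialization, the first $m/2$ units are independent copies of a random $\xi=(w,u,b)$ with independent components. Here $|w|\le\alpha$, the vector $u$ is standard Gaussian, and $b$ is symmetric with $0<\mathbb Eb^4\le3$. This allows $b$ to be a random sign, a standard Gaussian, or uniform on $[-1,1]$. Unit $j+m/2$ copies unit $j$ with the sign of $b$ reversed, so $H_t(\vartheta_0)=0$. The entries of $c_0$ are further independent copies of $b$.

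### 3.2 Reference function class

**Definition 3.1** (Reference class). *For $\nu=(\nu_w,\nu_u,\nu_b)$, the class $\mathcal F_\nu$ consists of the sequences*
$$q_t+\frac{\langle\beta,i_t\rangle}{\sqrt d},\qquad q_t=\mathbb E_\xi\big\langle v(\xi),\nabla\phi_t(\xi)\big\rangle,\tag{2}$$
*where $\|\beta\|\le\nu_b$ and the measurable map $v=(v_w,v_u,v_b)$ satisfies $|v_w|\le\nu_w$, $\|v_u\|\le\nu_u$ and $|v_b|\le\nu_b$.*

Both $H_t$ and $q_t$ depend on the trajectory only through $(h_t,a_t)$.

**Relation to the source paper.** Written out, its Assumption 3 states that
$$Q_t=\mathbb E_\xi\Big[\kappa\big(\tilde v_w(w)\,\partial_wf_t+\langle\tilde v_u(u),\nabla_uf_t\rangle\big)\Big]+\frac{\mathbb E_{\vartheta_0}\langle\tilde v_b(\boldsymbol b_0),z_t\rangle}{\sqrt d}.\tag{3}$$
The three maps are bounded in norm by $\nu_w,\nu_u,\nu_b$, and $z_t$ lists the $m$ hidden states at initialization followed by $i_t$. The source paper defines features as gradients of the output, which gives $\kappa=b$. Its closed formula has $\kappa=1$. That formula is taken from Cayci & Eryilmaz (2025), whose readouts are random signs.

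To put (3) in the form (2), write $\mathbb E\tilde v_b(\boldsymbol b_0)=(\beta',\beta)\in\mathbb R^m\times\mathbb R^{d_i}$ and let $v_b=d^{-1/2}\sum_j\beta'_j$. Then $\|\beta\|\le\nu_b$ and $|v_b|\le\nu_b$. Since $\boldsymbol b_0$ is independent of the encoder weights, the last term of (3) equals $v_b\,\mathbb E_\xi f_t+\langle\beta,i_t\rangle/\sqrt d$. As $\nabla\phi_t=(b\,\partial_wf_t,\ b\nabla_uf_t,\ f_t)$, it remains to set
$$(v_w,v_u)=(\tilde v_w,\tilde v_u)\quad\text{if }\kappa=b,\qquad (v_w,v_u)=\frac{\operatorname{sgn}b}{\mathbb E|b|}\,(\tilde v_w,\tilde v_u)\quad\text{if }\kappa=1 .$$
Thus (3) implies $(Q_t)_t\in\mathcal F_\nu$ with the *same* $\nu$ whenever $\kappa=b$ or the readouts are signs. In the remaining case, $\nu_w$ and $\nu_u$ are divided by $\mathbb E|b|$.

## 4 Asymmetric Recurrent Temporal-Difference Learning

For a horizon $T\ge1$, the risk of the critic is
$$\mathcal R_T(\vartheta)=\sum_{t<T}\gamma^t\,\mathbb E\big(\Phi_t(\vartheta)-Q_t\big)^2,$$
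where the expectation is over a trajectory. Given radii $\rho=(\rho_w,\rho_u,\rho_b)$, let $\Omega$ be the closed convex set from Section 4.1 of the source paper. It is defined by
$$|w^j-w_0^j|\le\frac{\rho_w}{\sqrt m},\qquad\|u^j-u_0^j\|\le\frac{\rho_u}{\sqrt m}\quad(j\le m),\qquad\|\boldsymbol b-\boldsymbol b_0\|_\infty\le\frac{\rho_b}{\sqrt d}.$$
On its $k$-th trajectory, Rec-TD computes $\delta_t=r_t+\gamma\Phi_{t+1}(\vartheta_k)-\Phi_t(\vartheta_k)$ and sets
$$g_k=\sum_{t<T}\gamma^t\delta_t\nabla\Phi_t(\vartheta_k),\qquad\vartheta_{k+1}=\operatorname{Proj}_\Omega(\vartheta_k+\eta g_k).$$
We write $\omega_{k,t}^2=\mathbb E(\Phi_t(\vartheta_k)-Q_t)^2$, with the expectation over all randomness.

## 5 Finite-Time Analysis of the Informed Critic

This section states the bound and the two lemmas behind it. Appendix A proves all three.

### 5.1 The bound

**Assumption 3** (Regularity of the target). *The sequence $(Q_t)_t$ belongs to $\mathcal F_\nu$.*

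Put
$$\lambda=\varrho_1\Big(\alpha+\frac{\rho_w}{\sqrt m}\Big),\qquad p=\sum_{j<T}\lambda^j .$$
The letter $C$ denotes a polynomial in $p,\|\rho\|,\|\nu\|$ that may change from line to line. Its coefficients are nonnegative and depend only on the instance parameters $\varrho_0,\varrho_1,\varrho_2,\alpha,r_{\max},d_i$. In particular, $C$ does not depend on $K$, $\eta$ or $\gamma$, and it depends on $m$ and $T$ only through $p$.

**Theorem 5.1** (Finite-time bound; cf. Theorem 5.1 of Anonymous, 2026). *Let Assumptions 1–3 hold, and let $\rho\succeq\nu$ componentwise. There are polynomials $C_T^{(1)},C_T^{(2)}$ of the above kind such that, for all $\eta>0$ and $K\ge1$,*
$$\mathbb E\Big[\frac1K\sum_{k<K}\mathcal R_T(\vartheta_k)\Big]\le\frac{\|\nu\|^2}{\eta(1-\gamma)K}+\frac{\eta\,C_T^{(1)}}{(1-\gamma)^3}+\frac{C_T^{(2)}}{(1-\gamma)^2\sqrt m}+\frac{\gamma^T}{(1-\gamma)K}\sum_{k<K}\omega_{k,T}^2 .$$

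By Section 3.2, this gives the original statement unchanged, except when the formula with $\kappa=1$ is combined with Gaussian or continuous uniform readouts. For that combination it gives the statement with $\nu_w,\nu_u$ divided by $\mathbb E|b|$. The unmodified statement is then false: Proposition B.1 shows that the condition $\rho_u\ge\nu_u/\mathbb E|b|$ cannot be relaxed.

### 5.2 Regularity and approximation

Unbounded readouts are handled by the single random variable
$$B=1+\|c_0\|+\Big(\frac1m\sum_{j}(b_0^j)^2\Big)^{1/2}.$$
Jensen's inequality gives $\mathbb EB^4\le27(4+3d_i^2)\le C$.

**Lemma 5.1** (Regularity of the critic). *Let $t\le T$.*

*(a) If $|w|\le\alpha+\rho_w/\sqrt m$, then $\|\nabla\phi_t(\xi)\|+\|\nabla^2\phi_t(\xi)\|\le C(1+|b|)$.*

*(b) For all $\vartheta,\vartheta'\in\Omega$,*
$$|\Phi_t(\vartheta)|+\|\nabla\Phi_t(\vartheta)\|\le CB,\qquad|\Phi_t(\vartheta)-H_t(\vartheta)|\le\frac{CB}{\sqrt m},\tag{4}$$
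$$\big|\Phi_t(\vartheta')-\Phi_t(\vartheta)-\langle\nabla\Phi_t(\vartheta),\vartheta'-\vartheta\rangle\big|\le\frac{CB}{\sqrt m}.\tag{5}$$

Part (a) and (2) give matching bounds for the target when $t\le T$:
$$|q_t|+|Q_t|\le C,\qquad|Q_t-q_t|\le\frac{\nu_b}{\sqrt m}.\tag{6}$$
The smallness of the privileged term in (4) and (6) is thus a consequence of the normalization in the source paper. It requires no additional hypothesis.

We write $X\approx Y$ when $\big(\mathbb E(X-Y)^2\big)^{1/2}\le C/\sqrt m$. Define the comparison parameter $\bar\vartheta$ by
$$\bar\xi^j=\xi_0^j+\frac{v(\xi_0^j)}{\sqrt d},\qquad\bar c=c_0 .$$
Since $d\ge m$ and $\rho\succeq\nu$, we have $\bar\vartheta\in\Omega$ and $\|\bar\vartheta-\vartheta_0\|\le\|\nu\|$.

**Lemma 5.2** (Approximation of the target). *On a trajectory independent of $\vartheta_0$, we have $\Phi_t(\bar\vartheta)\approx Q_t$ for all $t\le T$.*

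## 6 Conclusion

The finite-time bound for asymmetric Rec-TD follows from Taylor's theorem, the variance of a sum of independent variables, and the tower property. The proof also exposes a limitation of the model. By (6), the aliasing error $\mathbb E\operatorname{Var}(Q_t\mid h_t,a_t)$ is at most $\nu_b^2/m$ under Assumption 3. A theory in which the privileged signal keeps a fixed weight as the width grows would need a different normalization. It would also have to address the failure of the informed Bellman equation shown in Proposition B.2.

## References

Anonymous. Theoretical insights into informed value estimation for asymmetric recurrent natural actor-critic. Submitted to ICLR 2027, 2026.

Andrea Baisero and Christopher Amato. Unbiased asymmetric reinforcement learning under partial observability. In *AAMAS*, 2022.

Jalaj Bhandari, Daniel Russo, and Raghav Singal. A finite time analysis of temporal difference learning with linear function approximation. In *COLT*, 2018.

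Qi Cai, Zhuoran Yang, Jason D. Lee, and Zhaoran Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027, 2019.

Semih Cayci and Atilla Eryilmaz. Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis. arXiv:2402.12241, 2024.

Semih Cayci and Atilla Eryilmaz. Recurrent natural policy gradient for POMDPs. *Transactions on Machine Learning Research*, 2025.

Semih Cayci, Siddhartha Satpathi, Niao He, and R. Srikant. Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391, 2021.

Lénaïc Chizat, Edouard Oyallon, and Francis Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

Daniel Ebi, Gaspard Lambrechts, Damien Ernst, and Klemens Böhm. Informed asymmetric actor-critic: Theoretical insights and open questions. In *European Workshop on Reinforcement Learning*, 2025.

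Daniel Ebi, Damien Ernst, Klemens Böhm, and Gaspard Lambrechts. Informed asymmetric actor-critic: Leveraging privileged signals beyond full-state access. In *ICML*, 2026.

Jingjuan Huang, Zhiyao Zhang, Alvaro Velasquez, Nathaniel D. Bastian, and Jia Liu. Finite-time convergence and regret guarantees for neural reinforcement learning in POMDPs. arXiv:2611.07069, 2026.

Ziwei Ji and Matus Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. In *ICLR*, 2020.

Gaspard Lambrechts, Adrien Bolland, and Damien Ernst. Informed POMDP: Leveraging additional information in model-based RL. *Reinforcement Learning Journal*, 2024.

Gaspard Lambrechts, Damien Ernst, and Aditya Mahajan. A theoretical justification for asymmetric actor-critic algorithms. In *ICML*, 2025.

Lerrel Pinto, Marcin Andrychowicz, Peter Welinder, Wojciech Zaremba, and Pieter Abbeel. Asymmetric actor critic for image-based robot learning. arXiv:1710.06542, 2017.

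Haoxing Tian, Ioannis Ch. Paschalidis, and Alex Olshevsky. On the performance of temporal difference learning with neural networks. In *ICLR*, 2023.

## A Proofs

Section A.1 derives the theorem from the two lemmas. Sections A.2 and A.3 prove them.

### A.1 Proof of Theorem 5.1 (Finite-time bound)

Fix $k$ and work on the $k$-th trajectory. Put
$$e_t=\Phi_t(\vartheta_k)-Q_t,\qquad\bar e_t=H_t(\vartheta_k)-q_t,\qquad D_t=\langle\nabla\Phi_t(\vartheta_k),\vartheta_k-\bar\vartheta\rangle .$$
Applying in turn (5), Lemma 5.2, and the pair (4), (6), we obtain
$$D_t\approx\Phi_t(\vartheta_k)-\Phi_t(\bar\vartheta)\approx e_t\approx\bar e_t .\tag{7}$$

For $t<T$, split $\delta_t=(\gamma e_{t+1}-e_t)+\zeta_t$. By (4) and (6), both summands have second moment at most $C$. Hence (7) and the Cauchy–Schwarz inequality give
$$\mathbb E[\delta_tD_t]\le\mathbb E[(\gamma e_{t+1}-e_t)e_t]+\mathbb E[\zeta_t\bar e_t]+\frac C{\sqrt m}.$$
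The middle term vanishes by (1), because $\bar e_t$ is a function of $(\vartheta_k,h_t,a_t)$ and $\vartheta_k$ is independent of the trajectory. Using $2e_te_{t+1}\le e_t^2+e_{t+1}^2$, we get
$$2\,\mathbb E[\delta_tD_t]\le-(1-\gamma)\omega_{k,t}^2+\big(\gamma\omega_{k,t+1}^2-\omega_{k,t}^2\big)+\frac C{\sqrt m}.$$
Multiply by $\gamma^t$ and sum over $t<T$. The middle terms telescope to $\gamma^T\omega_{k,T}^2-\omega_{k,0}^2$, so
$$2\,\mathbb E\langle g_k,\vartheta_k-\bar\vartheta\rangle\le-(1-\gamma)\,\mathbb E\mathcal R_T(\vartheta_k)+\gamma^T\omega_{k,T}^2+\frac C{(1-\gamma)\sqrt m}.\tag{8}$$

By (4), $\|g_k\|\le CB^2/(1-\gamma)$, and so $\mathbb E\|g_k\|^2\le C/(1-\gamma)^2$. Let $\Delta_k=\mathbb E\|\vartheta_k-\bar\vartheta\|^2$. Projection onto $\Omega$ does not increase the distance to $\bar\vartheta\in\Omega$. Expanding $\|\vartheta_k+\eta g_k-\bar\vartheta\|^2$ and using (8) therefore yields
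$$\eta(1-\gamma)\,\mathbb E\mathcal R_T(\vartheta_k)\le\Delta_k-\Delta_{k+1}+\frac{\eta^2C}{(1-\gamma)^2}+\frac{\eta C}{(1-\gamma)\sqrt m}+\eta\gamma^T\omega_{k,T}^2 .$$
Sum over $k<K$, use $\Delta_0\le\|\nu\|^2$ and $\Delta_K\ge0$, and divide by $\eta(1-\gamma)K$. ∎

### A.2 Proof of Lemma 5.1 (Regularity of the critic)

(a) Let dots denote derivatives along a line in $\xi$-space with unit direction $(\dot w,\dot u,\dot b)$. For $y_t=wf_{t-1}+\langle u,x_t\rangle$, the chain rule gives
$$\dot y_t=w\dot f_{t-1}+\dot wf_{t-1}+\langle\dot u,x_t\rangle,\qquad\dot f_t=\varrho'(y_t)\,\dot y_t,$$
$$\ddot f_t=\varrho'(y_t)\big(w\ddot f_{t-1}+2\dot w\dot f_{t-1}\big)+\varrho''(y_t)\,\dot y_t^2 .$$
A sequence with $N_{-1}=0$ and $N_t\le\lambda N_{t-1}+C$ satisfies $N_t\le C(1+\lambda p)$ for $t\le T$. This bound is again of the form $C$, since $\lambda\le\varrho_1(\alpha+\|\rho\|)$.

The first line gives $|\dot f_t|\le\lambda|\dot f_{t-1}|+\varrho_1(\varrho_0+1)$. Hence $|\dot f_t|\le C$, and then $|\dot y_t|\le C$. The second line now gives $|\ddot f_t|\le\lambda|\ddot f_{t-1}|+C$, hence $|\ddot f_t|\le C$. Consequently $\dot\phi_t=\dot bf_t+b\dot f_t$ and $\ddot\phi_t=2\dot b\dot f_t+b\ddot f_t$ are at most $C(1+|b|)$ in absolute value. The direction was arbitrary and the Hessian is symmetric, so (a) follows.

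(b) On $\Omega$, part (a) applies to every unit, with $|b^j|\le|b_0^j|+\rho_b$. Therefore
$$\|\nabla\Phi_t(\vartheta)\|^2=\frac1d\Big(\|i_t\|^2+\sum_j\|\nabla\phi_t(\xi^j)\|^2\Big)\le(CB)^2 .$$
Also $|\Phi_t(\vartheta)-H_t(\vartheta)|\le(\|c_0\|+\rho_b)/\sqrt d\le CB/\sqrt m$. Since $H_t(\vartheta_0)=0$ and $\|\vartheta-\vartheta_0\|\le\|\rho\|$, the mean value theorem gives $|\Phi_t(\vartheta)|\le CB$. This proves (4).

Along the segment from $\vartheta$ to $\vartheta'$, parametrized by $[0,1]$, each unit moves by at most $2\|\rho\|/\sqrt m$. The critic is linear in $c$. Its second derivative along the segment is therefore bounded in absolute value by
$$\frac1{\sqrt d}\sum_jC(1+|b_0^j|)\,\frac{4\|\rho\|^2}m\le\frac{CB}{\sqrt m}.$$
Taylor's theorem gives (5). ∎

### A.3 Proof of Lemma 5.2 (Approximation of the target)

Let $Y_j=\langle v(\xi_0^j),\nabla\phi_t(\xi_0^j)\rangle$. Given the trajectory, each $Y_j$ has mean $q_t$ and, by Lemma 5.1(a), variance at most $C$. The $Y_j$ are independent within each half of the network, so $\sum_jY_j$ has conditional variance at most $2mC$. Moreover, $\Phi_t(\vartheta_0)\approx H_t(\vartheta_0)=0$ by (4). Applying (5), then the variance bound, and then (6) with $1-m/d\le d_i/m$, we find
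$$\Phi_t(\bar\vartheta)\approx\langle\nabla\Phi_t(\vartheta_0),\bar\vartheta-\vartheta_0\rangle=\frac1d\sum_jY_j\approx\frac md\,q_t\approx Q_t .\qquad∎$$

## B Auxiliary Results

The two examples below explain our departures from the source paper. The proof of Theorem 5.1 does not use them.

### B.1 Dependence on the readout law

**Proposition B.1** (The larger radius is necessary). *Let $\mu=\mathbb E|b|<1$, as holds for Gaussian and continuous uniform readouts, and let $1\le\rho_u<1/\mu$. There is an instance satisfying (3) with $\kappa=1$, $\nu_u=1$ and $\rho\succeq\nu$ for which the inequality of Theorem 5.1 fails.*

*Proof.* Take $\gamma=0$, $T=1$, $\varrho=\tanh$ and $\alpha=1/2$. Let $s_t=t$ and $i_t=0$, and let $x_t=x$ be a fixed unit vector. Define $r_t=\mathbb E_\xi\langle x,\nabla_uf_t\rangle$. The recursion $\|\nabla_uf_t\|\le\frac12\|\nabla_uf_{t-1}\|+1$ shows that $|r_t|\le2$.

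Then $Q_t=r_t$ has the form (3) with $\tilde v_u=x$ and the other two maps zero. In particular, $Q_0=\mathbb E\tanh'(\langle u,x\rangle)>0$. Set
$$\varepsilon=\tfrac13(1-\mu\rho_u)Q_0,\qquad\nu=(\varepsilon,1,\varepsilon),\qquad\rho=(\varepsilon,\rho_u,\varepsilon).$$
Here $\Phi_0(\vartheta_0)=0$ and $\partial_wf_0=0$. By (5), every $\vartheta\in\Omega$ satisfies
$$\Phi_0(\vartheta)\le\frac{\rho_u}m\sum_j|b_0^j|\tanh'(\langle u_0^j,x\rangle)+\varepsilon+\frac{CB}{\sqrt m}.$$
Hence $\mathbb E\Phi_0(\vartheta_k)\le Q_0-2\varepsilon+C/\sqrt m$. For large $m$, Jensen's inequality gives $\mathbb E\mathcal R_1(\vartheta_k)\ge\varepsilon^2$ for every $k$. The claimed upper bound, however, tends to zero as $K,m\to\infty$ with $\eta=K^{-1/2}$. ∎

### B.2 The informed Bellman equation

Proposition E.3 of the source paper asserts that $\mathbb E[\zeta_t\mid h_t,i_t,a_t]=0$. This is stronger than (1), and it can fail because $Q_{t+1}$ does not condition on $i_t$.

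**Proposition B.2** (Failure of the informed Bellman equation). *For every $\gamma\in(0,1)$ and every width, there is an instance satisfying Assumptions 1–3 with $\mathbb E[\zeta_0\mid h_0,i_0,a_0]\ne0$.*

*Proof.* Let $\sigma$ be a uniform random sign and $s_t=(\sigma,t)$, with a single action and a constant observation. Let $i_0=\sigma$ and $i_t=0$ for $t\ge1$. Let $r_1=\sigma/\sqrt d$, and let all other rewards vanish.

Then $Q_0=\gamma\sigma/\sqrt d$ and $Q_t=0$ for $t\ge1$. Thus $Q_t=\gamma i_t/\sqrt d$ for all $t$, which has both the form (2) and the form (3) with $\nu_b=\gamma$. But $\zeta_0=-\gamma i_0/\sqrt d$ is a function of $i_0$ that never vanishes. ∎
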